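\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\mC}{\mathcal C}
\newcommand{\mF}{\mathcal F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Par}{par}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title[Deep and Wide Networks Learn All Small Circuits]{Neural Networks with Depth Proportional to Width Learn All Small Circuits from Few Samples}
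\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the ratio of depth $d$ to width $n$ decides whether a large fully connected network with Gaussian weights is biased toward efficiently computable functions. If a Boolean function has a circuit of size $s$ and $\mathrm{poly}(s)\le d\le n$, then a randomly initialized network computes it with probability at least $\exp(-\mathrm{poly}(s)\,n/d)$. The size of the network enters this bound only through $n/d$. Consequently, at any fixed positive value of $d/n$, posterior sampling and noisy gradient descent learn every function of polynomial circuit size from polynomially many samples, however overparameterized the network is. Conversely, if $n/d$ is superpolynomial in the input dimension, they cannot learn parity from polynomially many samples. The results hold for ReLU networks with suitably scaled inputs and for shaped ReLU networks with ordinary inputs. They concern the number of samples, and we make no claim of polynomial running time.
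\end{abstract}
\maketitle

\section{Introduction}
A neural network with far more parameters than training examples can fit its data in many ways, and which fit it prefers may depend on how it was made large. Consider a fully connected network of depth $d$ and width $n$, with Gaussian weights in the usual scaling. If $n\to\infty$ at fixed depth, its output becomes a Gaussian process \cite{neal,lee}, and gradient descent becomes a kernel method for the neural tangent kernel (NTK) \cite{jacot}. The features are then fixed before any data are seen.

Hanin and Nica \cite{HN} discovered that this description breaks down when
\[\beta~:=~d/n\]
stays positive. They showed that the NTK of a ReLU network then fluctuates on the scale of its mean, and that its first update need not be negligible. They conjectured that features can be learned already for $0<\beta\ll1$, and suggested that generalization may depend on the way a network is overparameterized. A kernel that moves, however, need not move anywhere useful. The underlying question is statistical: what can an arbitrarily large network learn from few samples when $\beta>0$?

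We show that it can learn every efficiently computable function. The quantity we study is
\[\mC(F)~:=~-\log\P\big(\text{the randomly initialized network computes }F\big),\qquad F:\{\pm1\}^D\to\{\pm1\}.\]
This is the description length that the architecture assigns to $F$. It bounds the number of samples needed by a random network conditioned to fit the data, and by noisy gradient descent run to equilibrium. For $\beta\le1$, our results are as follows.
\begin{enumerate}
\item If $F$ has a circuit of size $s$ and $d\ge\mathrm{poly}(s)$, then
\[\mC(F)~\le~\mathrm{poly}(s)/\beta .\]
In particular, $\mC(F)$ stays polynomial in $s$ as $d,n\to\infty$ with $\beta>0$ fixed. See Theorem \ref{T:upper}.
\item For the parity function, whose circuits have size $O(D)$, even reaching accuracy $3/4$ has a cost at least of order
\[D^{-1}\min\big\{\beta^{-1/3},\,2^{\sqrt D/20}\big\}.\]
A polynomial dependence on $1/\beta$ in (1) is therefore unavoidable. See Theorem \ref{T:lower}.
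\item As a result, a very large network learns all polynomial size circuits from polynomially many samples if and only if $n/d\le\mathrm{poly}(D)$. See Theorem \ref{T:learn} and the discussion after it.
\end{enumerate}
All of our estimates are non-asymptotic.

\subsection{Prior Work}
The role of $d/n$ found in \cite{HN} was developed into a perturbative theory of feature learning in \cite{RYH}. Li, Nica and Roy \cite{LNR} showed that, for activations shaped to be close to the identity, the hidden layer covariance converges at fixed $\beta$ to the solution of a stochastic differential equation. Bayesian inference was solved for deep linear networks by Hanin and Zlokapa \cite{HZ}. Hanin and Jiang \cite{HJ} treat shaped non-linear networks and expand the posterior at small effective depth. Our upper bound concerns sample sizes much larger than $1/\beta$, which lie outside the range of such expansions.

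The proposal that random networks favor simple functions, and that this explains generalization, is due to Valle-P\'erez, Camargo and Louis \cite{VCL}; see also \cite{mingard}. The closest theorem to ours is that of Buzaglo et al.\ \cite{buzaglo}. For deep networks with quantized weights, they bound $\mC(F)$ when $F$ is computed by a narrow teacher network. Their proof switches off the neurons that the teacher does not use, so their bounds grow at least linearly with the number of neurons in the student. Madhow and Wang \cite{MW} extend this line of work to continuous weights and noisy labels. Jacot \cite{jacot2} and Musat \cite{musat} relate the minimal weight norm of certain architectures to circuit size and to Kolmogorov complexity, respectively. A bound on the norm does not by itself bound the Gaussian volume. We know of no earlier bound on $\mC(F)$ for fully connected Gaussian networks that is polynomial in the circuit size and remains finite as the network grows.

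Several of our tools are borrowed. The passage from prior mass to generalization is the PAC-Bayes argument \cite{mcallester,catoni,buzaglo}. The converse use of prior large deviations to bound sample complexity from below appears in \cite{rubin}, and the bound on the density of Langevin dynamics that we use appears in \cite{harel}. Lemma \ref{L:two} is a version of the known concentration of angles in random networks \cite{DFS,BGW}, in a form without logarithmic factors. Restoring a noisy signal after each gate goes back to von Neumann \cite{vN}.

\subsection{Implications and Future Work}
Our results confirm, for posterior sampling and noisy gradient descent, the suggestion of \cite{HN} that the mode of overparameterization matters for generalization. They also show that feature learning at small $\beta$ is weak only in a quantitative sense. Every $\beta>0$ gives the same class of guarantees, and decreasing $\beta$ multiplies our sample bound by $1/\beta$.

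There are three limitations. First, the polynomial in (1) has a large degree, which we have not tried to reduce, and the exponents of $\beta$ in (1) and (2) do not match. Second, our bound on the training time of noisy gradient descent is independent of $d$ and $n$ but is not polynomial in the sample size. Under standard cryptographic assumptions no algorithm learns general circuits in polynomial time \cite{KV}. We do not determine which circuits plain SGD learns quickly at $\beta>0$. Third, we use Gaussian weights and positively homogeneous activations throughout.

\section{Formal Statement of Results}
Fix $D\ge2$. For $0<\kappa\le1$, let
\[\phi(t)~:=~\frac{t+\kappa|t|}{\sqrt{1+\kappa^2}}.\]
Our network has input dimension $D+1$, no biases, and $d$ hidden layers of width $n$:
\begin{equation}\label{E:net}
h_0=h,\qquad h_\ell=n^{-1/2}\phi(W_\ell h_{\ell-1})\quad(1\le\ell\le d),\qquad \mN(h)=\ip{w}{h_d}.
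\end{equation}
We write $\gamma$ for the law under which all entries of $\theta=(W_1,\dots,W_d,w)$ are independent standard Gaussians. An input $x\in\{\pm1\}^D$ is scaled by a number $\alpha\le 1$ and given a constant coordinate, and the output is centered:
\begin{equation}\label{E:f}
\iota(x):=\frac{(1,\alpha x/\sqrt D)}{\sqrt{1+\alpha^2}},\qquad o:=(1,0),\qquad f(x)=f_\theta(x):=\frac{\mN(\iota(x))-\mN(o)}{\alpha}.
\end{equation}
Every result below holds in each of the following two cases:
\[\text{(R)}\quad \kappa=1,\ \ \alpha=1/d,\qquad\qquad\text{(S)}\quad \kappa=d^{-1/2},\ \ \alpha=1.\]
In case (R) we have $\phi=\sqrt2\,\mathrm{ReLU}$, so $\mN$ is the network of \cite{HN} with Gaussian weights, up to the normalization of its input. At infinite width it contracts a small angle $\alpha$ to about $(\alpha^{-1}+d/3\pi)^{-1}$. Thus $1/d$ is the input scale at which it is non-linear but still retains the distances between inputs. Case (S) is the shaped ReLU network of \cite{LNR}, with inputs of ordinary size. In both cases,
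\begin{equation}\label{E:scale}
\kappa^2\alpha d=1 .
\end{equation}

We say that $F:\{\pm1\}^D\to\{\pm1\}$ has a circuit of size $s$ if it is computed by a circuit of binary NAND gates with at most $s$ nodes, counting the $D$ inputs. We set
\[\mC(F)~:=~-\log\gamma\big(F(x)f(x)\ge1\ \text{ for all }x\in\{\pm1\}^D\big).\]

\begin{theorem}[Small Circuits Have Large Volume]\label{T:upper}
There is a universal constant $C$ with the following property. If $F$ has a circuit of size $s$ and $d\ge(s+\beta)^C$, then
\[\mC(F)~\le~\frac{(s+\beta)^C}{\beta},\qquad \beta=d/n.\]
\end{theorem}

For a distribution of labeled examples $(x,y)\in\{\pm1\}^D\times\{\pm1\}$, let $\err(f):=\P(yf(x)\le0)$. In the \emph{parity problem}, $x$ is uniform and $y=\Par(x):=x_1\cdots x_D$.

\begin{theorem}[Parity Has Small Volume When $\beta$ Is Small]\label{T:lower}
There are universal constants $C,c>0$ such that, for the parity problem and all $d,n$,
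\[\gamma\big(\err(f)\le 1/4\big)~\le~Ce^{-cR},\qquad R:=D^{-1}\min\big\{\beta^{-1/3},\,2^{\sqrt D/20}\big\}.\]
\end{theorem}

We apply these bounds to two learning rules. Let $(x^a,y^a)$, $1\le a\le P$, be independent examples. \emph{Posterior sampling} draws $\theta$ from $\gamma$ conditioned on $y^af_\theta(x^a)>0$ for all $a$. To define the second rule, fix a non-increasing Lipschitz function $\loss:\R\to[0,1]$ with $\loss(1)=0<\loss(0)$, and put
\[\widehat\mL(\theta):=\frac1P\sum_{a=1}^P\loss\big(y^af_\theta(x^a)\big),\qquad \mL(\theta):=\E\,\loss\big(yf_\theta(x)\big)\ \ge\ \loss(0)\err(f_\theta).\]
\emph{Noisy gradient descent} at temperature $T$ trains all the weights by the Langevin equation
\begin{equation}\label{E:langevin}
\mathrm d\theta_t=-\nabla\widehat\mL(\theta_t)\,\mathrm dt-T\theta_t\,\mathrm dt+\sqrt{2T}\,\mathrm dB_t,\qquad\theta_0\sim\gamma .
\end{equation}
Since $\widehat\mL$ is only locally Lipschitz, we take \eqref{E:langevin} to mean the reversible diffusion with Dirichlet form $T\int\norm{\nabla\varphi}^2\mathrm d\mu_T$, where $\mu_T\propto e^{-\widehat\mL/T}\gamma$ is the Gibbs measure.

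\begin{theorem}[Sample Complexity]\label{T:learn}
Let $F,s,d$ be as in Theorem \ref{T:upper}, and put $\mC_*:=(s+\beta)^C/\beta$.
\begin{enumerate}
\item[(a)] If $y=F(x)$, then for every distribution of $x$ and every $\varepsilon>0$, posterior sampling satisfies
\[\P\big(\err(f)>\varepsilon\big)\le e^{\mC_*-\varepsilon P}.\]
\item[(b)] For every distribution of $(x,y)$, noisy gradient descent with $T=P^{-1/2}$ satisfies
\[\E\,\mL(\theta_t)~\le~\P\big(y\ne F(x)\big)+\frac{\mC_*+2}{\sqrt P}\qquad\text{for all }t\ge e^{3\sqrt P}.\]
\end{enumerate}
In the other direction, consider the parity problem with arbitrary $d,n$ and with $1\le P\le cR/D^2$.
\begin{enumerate}
\item[(c)] With probability at least $1-C(e^{-cR}+e^{-cD})$ we have $\err(f)>1/4$. This holds for posterior sampling, for a sample from $\mu_T$ at any $T>0$, and for noisy gradient descent with $T\ge1/P$ at any given time.
\end{enumerate}
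\end{theorem}

Suppose now that $d\le n$ depend on $D$ and that $d$ grows faster than every polynomial. If $n/d$ is bounded by a polynomial in $D$, then (a) and (b) show that every family of polynomial size circuits is learned from polynomially many samples. Otherwise $R$ is superpolynomial along a subsequence, and (c) shows that parity is not learned. This is statement (3) of the introduction.

\subsection{Organization for the Rest of the Article}
Notation is collected in \S\ref{S:notation}. In \S\ref{S:overview} we state three propositions, deduce the theorems from them, and describe the ideas behind them. The propositions are proved in \S\ref{S:amp}--\S\ref{S:kernel}.

\section{Notation}\label{S:notation}
The letters $C,c$, and the constants implicit in $O(\cdot)$ and $\asymp$, are universal. ``Large'' means larger than a universal constant. Norms are Euclidean or operator norms, and $\hat p:=p/\norm p$.

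A \emph{block} of length $L$ is a sequence of $L$ consecutive layers. We write $p_\ell$ for the image of a vector $p$ under its first $\ell$ layers. Note that $(\lambda p)_\ell=\lambda p_\ell$ for $\lambda>0$. A block is \emph{Gaussian} if its weights are independent standard Gaussians. For a law $\Q$ on weights, $\KL(\Q)$ is its relative entropy with respect to the standard Gaussian law.

For a standard Gaussian vector $g$ and $t=\ip{\hat p}{\hat q}$, the arc-cosine formula \cite{cho} gives
\begin{equation}\label{E:Gamma}
\Gamma(p,q):=\E|g\cdot p||g\cdot q|=\tfrac2\pi\norm p\norm q\big(\sqrt{1-t^2}+t\arcsin t\big).
\end{equation}
The last factor has derivative $\arcsin t$. It follows that
\[\E\,\phi(g\cdot p)\phi(g\cdot q)=\frac{\ip pq+\kappa^2\Gamma(p,q)}{1+\kappa^2}=:\norm p\norm q\varrho(t),\]
where $\varrho$ is a power series with non-negative coefficients and $\varrho(1)=1$. To express this in terms of squared distances $v\in[0,4]$, define
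\[H(2-2\cos\omega):=\frac{4\kappa^2}{\pi(1+\kappa^2)}(\sin\omega-\omega\cos\omega),\qquad\psi(v):=v-H(v).\]
Then $\psi(2-2t)=2-2\varrho(t)$ and $0\le\psi(v)\le v$. Moreover, for one Gaussian layer,
\begin{equation}\label{E:H}
\E\norm{p_1-q_1}^2=\norm{p-q}^2-\norm p\norm qH(\norm{\hat p-\hat q}^2),\qquad H'(v)=\frac{2\kappa^2\omega}{\pi(1+\kappa^2)}\asymp\kappa^2\sqrt v .
\end{equation}
We write $\psi^\ell$ and $\varrho^\ell$ for iterates.

The next two definitions describe how a hidden layer stores the state of a computation and how that state is updated. They depend on a large integer $K$ and a scale $\rho>0$, which are specified in Proposition \ref{P:instr}.

\begin{definition}[Frames and encodings]
A \emph{frame} $(b,U)$ consists of a unit vector $b$ and a linear isometry $U:\R^k\to b^\perp$. If $\ip hb>0$, we set
\[[h]_b:=\frac{h}{\ip hb}-b\ \in\ b^\perp .\]
The vector $h$ \emph{encodes} $z\in\R^k$ in this frame if $\ip hb>0$ and $\norm{[h]_b-\rho Uz}\le K^{-12}\rho$.
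\end{definition}

\begin{definition}[Instructions]
An \emph{instruction} is a map $\Phi:\R^k\to\R^{k'}$, with $k,k'\le K$, each coordinate of which is a linear combination of at most two monomials of degree one or two, with coefficients in $[-2,2]$.
\end{definition}

\section{Overview of Proof of Theorems \ref{T:upper}--\ref{T:learn}}\label{S:overview}
Theorem \ref{T:upper} rests on two propositions. The first says that a long block can be made to apply any linear map of low rank, at an entropy cost proportional to $n/L$.

\begin{proposition}[Amplifying a linear map]\label{P:amp}
There is a universal constant $C_1\ge2$ such that the following holds for large $M$. Let $b\in\R^m$ be a unit vector, let $k<\min(m,n,M)$, and let $A:\R^m\to\R^k$ be linear with $Ab=0$ and $\norm A\le M$. Let $L\ge M$ and $r>0$ satisfy $\kappa^2rL\le M^{-C_1}$. Then there is a law $\Q$ for a block of length $L$ with
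\[\KL(\Q)\le M^2n/L,\]
and a frame $(b',U')$ depending on the weights of the block, with the following property. For each fixed $u\perp b$ with $\norm u\le r$, outside an event of $\Q$-probability $M^3\exp(-n/(M^{C_1}L))$,
\[b_L=\lambda b'\ \text{ with }\lambda\ge M,\qquad \norm{\lambda^{-1}(b+u)_L-b'-U'Au}\le r/M .\]
\end{proposition}

The second says that after a Gaussian block, the result of any instruction can be read off by a linear map.

\begin{proposition}[Reading off an instruction]\label{P:instr}
Let $K$ be large, and suppose that $\beta\le K$, $d\ge K^{20}$ and $d/(4K^{14})\le L\le d/K^{14}$. Put $\rho:=K^{-2}/L$ in case {\rm(R)} and $\rho:=K^{-2}$ in case {\rm(S)}. Fix a frame $(b,U)$ in $\R^n$ and an instruction $\Phi:\R^k\to\R^{k'}$. For a Gaussian block of length $L$ there are a unit vector $b'$ and a linear map $A:\R^n\to\R^{k'}$, depending on the weights and always satisfying $Ab'=0$ and $\norm A\le K^{15}$, with the following property.

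For each fixed $h$ that encodes some $z$ with $\norm z_\infty\le2$, outside an event of probability $e^{-K^2}$, we have $b'=\hat b_L$, the vector $u:=[h_L]_{b'}$ is defined, and
\begin{gather}
\norm u\le K\rho,\qquad\norm{h_L}\ge\frac{\norm h}2,\qquad\Big|\log\frac{\norm{h_L}}{\norm h\norm{b_L}}\Big|\le K\rho,\label{E:instr1}\\
\norm{\rho^{-1}Au-\Phi(z)}_\infty\le C/K.\label{E:instr2}
\end{gather}
\end{proposition}

The third proposition is used for the lower bounds. It says that for small $\beta$ the network looks, on a moderate number of inputs, like a polynomial of low degree plus white noise. Call $x^1,\dots,x^P\in\{\pm1\}^D$ \emph{separated} if $t_{ab}:=\ip{x^a}{x^b}/D$ lies in $[-\frac12,\frac12]$ whenever $a\ne b$. Given the hidden weights, $(f(x^a))_{a\le P}$ is a centered Gaussian vector, whose covariance we denote by $\widehat\Sigma$.

\begin{proposition}[The kernel regime]\label{P:kernel}
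There is a universal $c_0\in(0,1)$ such that the following holds when $R$ is large. Put $j:=\lfloor\sqrt D/20\rfloor$. There are numbers $\sigma_0,\dots,\sigma_j\ge0$ and $\sigma_*\ge cD^{-3/2}$, with sum at most $1$, such that for any $P\le c_0R$ separated inputs, outside an event of $\gamma$-probability $Ce^{-R}$,
\[0.99\,\Sigma_*\preceq\widehat\Sigma\preceq1.01\,\Sigma_*,\qquad(\Sigma_*)_{ab}:=\sum_{i=0}^j\sigma_it_{ab}^i+\sigma_*\mathbf 1_{\{a=b\}} .\]
\end{proposition}

Entrywise powers of a Gram matrix are positive semidefinite, and $\Sigma_*$ has trace at most $P$. Hence
\begin{equation}\label{E:Sigma-bounds}
\sigma_*I\preceq\Sigma_*\preceq PI.
\end{equation}
Note also that $D$ is large whenever $R$ is large.

\subsection{Proof of Theorem \ref{T:upper}}
Let $K:=\lceil K_0(s+\beta)\rceil$ for a large constant $K_0$. Since $s\ge2$, we may assume that $d$ exceeds any fixed power of $K$. We will construct a law $\Q$ for $\theta$ such that
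\begin{equation}\label{E:goal}
\KL(\Q)\le K^C/\beta,\qquad\Q(\mathcal E)\ge1/2,\qquad\text{where }\mathcal E:=\{F(x)f(x)\ge1\text{ for all }x\}.
\end{equation}
The theorem then follows from the entropy inequality $\Q(\mathcal E)\log(1/\gamma(\mathcal E))\le\KL(\Q)+\log2$.

\medskip\noindent\emph{Step 1: The program.}
We use a register $z_0$ for the constant $1$ and registers $z_1,\dots,z_s$ for the nodes of the circuit, with values in $\{0,1\}$. The program has $K^{14}$ rounds of three instructions each.

The first instruction of the first round sends $x\in\R^D$ to $z_0=x_1^2$, to $z_i=(x_i^2+x_i)/2$ for $1\le i\le D$, and to $z_i=0$ for $i>D$. In each later round, the first instruction evaluates the next gate by $z_l\leftarrow z_0-z_iz_{i'}$ and keeps the other registers. Once all gates have been evaluated, it is the identity. The second and third instructions of every round apply $t\mapsto t^2$ and then $t\mapsto2t-t^2$ to each register. One final instruction returns the number $2z_{\rm out}-z_0$. There are $N:=3K^{14}+1$ instructions, and their composition sends $x$ to $F(x)$.

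Suppose that each instruction is carried out with an error of at most $C/K$ in each coordinate. We claim that after every round, all registers are within $K^{-2/3}$ of their exact values. If this holds before a round, the error after its first instruction is $O(K^{-2/3})$. The next two instructions compose to $t\mapsto2t^2-t^4$, which fixes $0$ and $1$ and has zero derivative at both points. The error after the round is therefore $O(K^{-4/3}+K^{-1})\le K^{-2/3}$, which proves the claim. In particular, all registers stay in $[-2,2]$, and the final value is within $1/4$ of $F(x)$.

\medskip\noindent\emph{Step 2: The hidden layers.}
Put
\[M:=K^{15},\qquad L':=\lfloor d/M^{C_1+1}\rfloor,\qquad L:=\big\lfloor(d-(N+1)L')/N\big\rfloor .\]
Then $L'\ge M\ge N$, and $L$ is in the range allowed by Proposition \ref{P:instr}. Let $\rho$ be as in that proposition and put $r:=K^2\rho$. In both cases (R) and (S),
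\begin{equation}\label{E:r}
\alpha\le r\le\min(1,\,4K^{14}\alpha).
\end{equation}
Divide the $d$ hidden layers into an initial block followed by $N$ pairs of blocks of lengths $L$ and $L'$. The length of the initial block lies in $[L',2L']$. By \eqref{E:scale} and \eqref{E:r},
\[2\kappa^2rL'\le8K^{14}M^{-C_1-1}\le M^{-C_1},\qquad\frac n{2M^{C_1}L'}\ge\frac M{2\beta}\ge\frac{K^{14}}2 .\]
So Proposition \ref{P:amp} applies to blocks with length in $[L',2L']$, with failure probability at most $e^{-K^2}$.

We define $\Q$ one block at a time, conditionally on the earlier blocks. The initial block has the law from Proposition \ref{P:amp} with $b=o$ and with $A$ equal to $\rho\sqrt D/\alpha$ times the projection onto the last $D$ coordinates. Here $\norm A\le M$ by \eqref{E:r}. This block produces a frame. In the $i$th pair, the first block is Gaussian. Proposition \ref{P:instr}, applied to the current frame and the $i$th instruction, produces a unit vector and a linear map. The second block has the law from Proposition \ref{P:amp} for this vector and map, and it produces the next frame. Nothing in this construction depends on $x$. By the chain rule, the hidden layers contribute at most
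\[(N+1)M^2n/L'\le K^C/\beta\]
to $\KL(\Q)$.

\medskip\noindent\emph{Step 3: Following one input.}
Fix $x$. Suppose that, on entering a block governed by Proposition \ref{P:amp}, the images of $o$ and $\iota(x)$ are positive multiples of $b$ and $b+u$, where
\begin{equation}\label{E:invariant}
u\perp b,\qquad\norm u\le r,\qquad Au=\rho z,\qquad\norm z_\infty\le2 .
\end{equation}
This holds for the initial block, with $z=x$. Unless the block fails, the images on leaving it are positive multiples of $b'$ and $b'+\rho U'z+e$, where $\norm e\le r/M=K^{-13}\rho$. Since $\rho\norm z\le r\le 1$, the image of $\iota(x)$ encodes $z$ in the new frame. Its norm has been multiplied by at least $M/4$, and the logarithm of the ratio of the norms of the two images has changed by $O(r)$.

Unless the following Gaussian block fails, Proposition \ref{P:instr} restores \eqref{E:invariant} with $z$ replaced by $\Phi(z)+O(1/K)$. The bound $\norm z_\infty\le2$ persists by Step 1.

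Hence, outside an event of probability $(2N+1)e^{-K^2}$, the following holds in the last frame $(b,U)$. This frame has $k=1$, so we regard $U$ as a unit vector. We have
\[o_d=\lambda_ob,\qquad\iota(x)_d=\lambda_x(b+\rho zU+e),\qquad e\perp b,\quad\norm e\le K^{-12}\rho,\quad|z-F(x)|\le\tfrac14 .\]
The bounds on norms, together with \eqref{E:instr1} and \eqref{E:r}, give $\lambda_x\ge1$ and $|\log(\lambda_o/\lambda_x)|\le CNr\le K^{29}\alpha$. Since $\alpha\le1$, convexity of the exponential yields
\begin{equation}\label{E:radial}
|1-\lambda_o/\lambda_x|\le\alpha\exp(K^{29}).
\end{equation}

\medskip\noindent\emph{Step 4: The output layer.}
Under $\Q$, let
\[w:=g+\exp(-K^{29})\,g_0b+K^5U,\]
where $g$ is a standard Gaussian vector in $b^\perp$ and $g_0$ is an independent standard Gaussian. This adds at most $K^{29}+K^{10}\le2K^{30}/\beta$ to $\KL(\Q)$. Outside a further event of probability $e^{-K^2}$, we have $|g_0|\le K^2$ and $|\ip g{\rho zU+e}|\le K^2\rho$. Using \eqref{E:radial} and $\alpha\le K^2\rho$, we then obtain
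\[\frac{\alpha f(x)}{\lambda_x}=\ip wb\Big(1-\frac{\lambda_o}{\lambda_x}\Big)+\ip w{\rho zU+e}=\rho\big(K^5z+O(K^4)\big).\]
Therefore $F(x)f(x)\ge\rho K^5/(2\alpha)\ge1$. A union bound over $x$ gives $\Q(\mathcal E^c)\le2^D(2N+2)e^{-K^2}\le1/2$. This proves \eqref{E:goal}.\hfill$\square$

\subsection{Proof of Theorem \ref{T:lower}}
We may assume that $R$ is large. We first recall from \cite{ABFR} that every polynomial $p$ of degree at most $j=\lfloor\sqrt D/20\rfloor$ satisfies
\begin{equation}\label{E:ABFR}
\err(p)\ \ge\ 2^{-D}\sum_{i\le(D-j-1)/2}\binom Di\ \ge\ \frac12-\frac{j/2+2}{\sqrt D}\ \ge\ 0.4 .
\end{equation}
Indeed, if the first inequality failed, a non-zero multilinear polynomial $q$ of degree at most $(D-j-1)/2$ would vanish wherever $p\Par\le0$. Then $pq^2\Par$ would have positive mean, which is impossible because $pq^2$ has degree less than $D$.

Draw $P:=\lfloor c_0R\rfloor$ uniform inputs, independently of $\theta\sim\gamma$. By Hoeffding's inequality,
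\begin{equation}\label{E:sep}
\P(\text{the inputs are not separated})\le P^2e^{-D/8}\le Ce^{-cD}.
\end{equation}
Let $\mathcal B$ be the event that the inputs are separated and $f$ errs on at most $0.3P$ of them. By \eqref{E:sep} and Hoeffding's inequality,
\[\P(\mathcal B)\ge\tfrac12\gamma(\err(f)\le1/4).\]

We now bound $\P(\mathcal B)$ from above. On the event of Proposition \ref{P:kernel}, the Gaussian density with covariance $\widehat\Sigma$ is at most $(1.01/0.99)^{P/2}$ times the one with covariance $1.01\Sigma_*$. The factor $1.01$ does not affect signs. A Gaussian vector with covariance $\Sigma_*$ can be written as $(p(x^a)+\sqrt{\sigma_*}\,g_a)_{a\le P}$. Here $p$ is a Gaussian polynomial of degree at most $j$, the $g_a$ are standard Gaussians, and these are independent of each other and of the inputs. Given $p$, the sign errors of this vector are independent. Each has probability at least $0.4$, by \eqref{E:ABFR} applied to $p$ plus a constant. Hoeffding's inequality now gives
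\[\P(\mathcal B)\le Ce^{-R}+(1.01/0.99)^{P/2}e^{-0.02P}\le Ce^{-cR},\]
which proves the theorem.\hfill$\square$

\subsection{Proof of Theorem \ref{T:learn}}
(a) By Theorem \ref{T:upper}, the event on which we condition has $\gamma$-measure at least $e^{-\mC_*}$. A fixed $\theta$ with $\err(f_\theta)>\varepsilon$ fits the sample with probability at most $e^{-\varepsilon P}$. The claim follows from Fubini's theorem.

(b) Let $\mathcal Z:=\int e^{-\widehat\mL/T}\mathrm d\gamma\le1$. For the upper bound on $\mL$, the Donsker--Varadhan inequality and the identity $\int\widehat\mL\,\mathrm d\mu_T+T\KL(\mu_T)=-T\log\mathcal Z$ give
\[\int\mL\,\mathrm d\mu_T\le-T\log\mathcal Z+T\log\int e^{(\mL-\widehat\mL)/T}\mathrm d\gamma .\]
On the event $\mathcal E$ of \eqref{E:goal}, $\widehat\mL$ is at most the fraction of examples that $F$ misclassifies. So the first term has mean at most $\P(y\ne F(x))+T\mC_*$. By Jensen's inequality and Hoeffding's lemma, the second has mean at most $1/(8PT)=T/8$.

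Since $0\le\widehat\mL\le1$, the Gaussian Poincar\'e inequality and the Holley--Stroock perturbation principle \cite{HS} show that $\mu_T$ has Poincar\'e constant at most $e^{1/T}$. Thus the diffusion has spectral gap at least $Te^{-1/T}$. We also have $\mathrm d\gamma/\mathrm d\mu_T\le\mathcal Ze^{1/T}\le e^{1/T}$. For $t\ge e^{3/T}$, the total variation distance between the law of $\theta_t$ and $\mu_T$ is therefore at most $\exp(1/(2T)-Te^{2/T})\le T$. Adding the three bounds proves (b).

(c) By \eqref{E:sep} we may assume that the inputs are separated. By Proposition \ref{P:kernel} and \eqref{E:Sigma-bounds}, we have $\frac12\sigma_*I\preceq\widehat\Sigma\preceq2PI$ with probability at least $1/2$. Bounding the Gaussian density from below on a unit cube gives
\[\gamma\big(y^af(x^a)\in[1,2]\text{ for all }a\big)\ge\tfrac12(4\pi P)^{-P/2}e^{-4P/\sigma_*}\ge e^{-CPD^2}.\]
Hence the posterior and every $\mu_T$ have density at most $e^{CPD^2}$ with respect to $\gamma$.

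For noisy gradient descent we argue as in \cite{harel}. The density of $\theta_t$ with respect to $\mu_T$ is at most $\mathcal Ze^{1/T}$ at time $0$, and so at all times. Its density with respect to $\gamma$ is then at most $e^{1/T}\le e^P$. In each case, Theorem \ref{T:lower} bounds the probability of $\err(f)\le1/4$ by $Ce^{CPD^2-cR}$. This proves (c).\hfill$\square$

\subsection{Idea of Proof of Propositions \ref{P:amp}--\ref{P:kernel}}
Stretching one direction by a factor $1+\sigma$ in a single layer costs relative entropy of order $n\sigma^2$. Stretches multiply from layer to layer, while their costs add. A total stretch $M$ spread over $L$ layers therefore costs about $(n/L)\log^2M$, which stays bounded as the network grows when $L$ is proportional to $n$. To prove Proposition \ref{P:amp}, we carry the chosen directions along with the Jacobian of the network and stretch them slightly in every layer until they dominate. No neuron is ever switched off.

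The non-linear operations cost no entropy at all. A Gaussian block bends the geometry of its inputs in a predictable way. For Proposition \ref{P:instr}, we send a few auxiliary points through the block and take inner products with their images. By Taylor expansion, suitable combinations of these inner products are the linear and quadratic functions of the encoded state.

Finally, when $\beta$ is small, distances between images stay close to their infinite width values through the whole network. The resulting kernel is a power series whose high order terms are nearly diagonal on separated inputs. This gives Proposition \ref{P:kernel}.

\section{Proof of Proposition \ref{P:amp}}\label{S:amp}
Our estimates for blocks all use the following form of Bernstein's inequality, proved in \S\ref{S:conc}.

\begin{lemma}[Accumulated fluctuations]\label{L:conc}
Let $X_1,\dots,X_L$ be adapted to a filtration $(\mF_\ell)$. Suppose that, given $\mF_{\ell-1}$, the variable $X_\ell$ is an average of $n$ i.i.d.\ variables with sub-exponential norm at most $B$. Then for $0<\delta\le1$,
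\[\P\Big(\max_{l\le L}\Big|\sum_{\ell\le l}\big(X_\ell-\E[X_\ell\mid\mF_{\ell-1}]\big)\Big|>\delta B\Big)\le2e^{-c\delta^2n/L}.\]
\end{lemma}

We apply it to inner products of vectors in layer $\ell$, with $\mF_\ell$ generated by the first $\ell$ layers and with $X_\ell$ replaced by $0$ after a stopping time. If the coordinates of the two vectors, multiplied by $\sqrt n$, have conditional sub-Gaussian norms at most $B_1$ and $B_2$, then we may take $B=CB_1B_2$.

\medskip\noindent\emph{Step 1: The law $\Q$.}
By polar decomposition and $k<m$, there is an isometry $U:\R^k\to b^\perp$ with $UA=(A^TA)^{1/2}$. Let $S$ be the positive definite operator on $\R^m$ determined by
\[S^Lb=M^2b,\qquad S^L=(I+M^4A^TA)^{1/2}\ \text{ on }b^\perp .\]
Then $\norm{S^L}\le M^4$. So $0\preceq S-I\preceq\sigma I$ with $\sigma:=5(\log M)/L$, and the range of $S-I$ lies in $E_0:=\R b+\range U$. Since $0\le\sqrt{M^{-4}+t^2}-t\le M^{-2}$ for $t\ge0$, we have
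\begin{equation}\label{E:SL}
\norm{M^{-2}S^Lu-UAu}\le M^{-2}\norm u\qquad\text{for }u\perp b.
\end{equation}

Let $G_1,\dots,G_L$ be independent standard Gaussian matrices, and use the convention $\phi'(0)=1$. Starting from $J_0=I$, define recursively
\[V_\ell:=\begin{cases}I+J_\ell(S-I)J_\ell^T&\text{if }\norm{J_\ell|_{E_0}}\le2,\\ I&\text{otherwise,}\end{cases}\]
\[W_{\ell+1}:=G_{\ell+1}V_\ell,\qquad J_{\ell+1}:=n^{-1/2}\diag\big(\phi'(W_{\ell+1}b_\ell)\big)G_{\ell+1}J_\ell .\]
Let $\Q$ be the law of $(W_1,\dots,W_L)$. The matrix $V_\ell-I$ has rank at most $k+1$ and eigenvalues in $[0,4\sigma]$. In particular $V_\ell$ is invertible, so the $W$'s and the $G$'s generate the same filtration. Given $\mF_\ell$, the rows of $W_{\ell+1}$ are independent Gaussians with covariance $V_\ell^2$. An eigenvalue $t\ge1$ of $V_\ell$ contributes $\frac12(t^2-1)-\log t\le(t-1)^2$ to the relative entropy of a row. Hence
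\[\KL(\Q)\le16(k+1)nL\sigma^2\le M^2n/L .\]
Let $b':=\hat b_L$, and let $U'$ be an isometry from $\R^k$ into $(b')^\perp$ nearest to $J_LU$. If $b_L=0$, take any frame.

\medskip\noindent\emph{Step 2: The Jacobian is nearly an isometry.}
Fix $u$ and put $E:=E_0+\R u$, which is invariant under $S$. Define
\[u_\ell:=(b+u)_\ell-b_\ell,\qquad e_\ell:=u_\ell-J_\ell S^\ell u,\qquad e_\ell^0:=b_\ell-J_\ell S^\ell b .\]
(In this proof only, $u_\ell$ denotes this difference of images.) Let $\ell_*$ be the first $\ell$ at which one of the inequalities
\begin{equation}\label{E:stop}
\norm{J_\ell|_E}\le2,\qquad\norm{e_\ell}\le r,\qquad\norm{e^0_\ell}\le1,\qquad\norm{b_\ell}\ge1/2
\end{equation}
fails. Let $\delta:=M^{-C_2}$, with $C_2\ge6$ to be chosen.

The function $(\phi')^2-1$ is odd. By the symmetry of $G_{\ell+1}$, the process $\ip{J_\ell p}{J_\ell q}$ is therefore a martingale for all $p,q$. Apply Lemma \ref{L:conc}, with $c\delta/M$ in place of $\delta$, to all pairs from an orthonormal basis of $E$. Outside the exceptional events,
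\begin{equation}\label{E:iso}
|\ip{J_\ell p}{J_\ell q}-\ip pq|\le\delta\norm p\norm q\qquad\text{for }p,q\in E,\ \ell\le\ell_*\wedge L .
\end{equation}
For $\ell<\ell_*\wedge L$ and $p\in E$, this gives
\begin{equation}\label{E:commute}
\norm{V_\ell J_\ell p-J_\ell Sp}=\norm{J_\ell(S-I)(J_\ell^TJ_\ell-I)p}\le2\sigma\delta\norm p .
\end{equation}

\medskip\noindent\emph{Step 3: The errors stay small.}
Let $\ell<\ell_*\wedge L$ and put $\tilde e_\ell:=V_\ell u_\ell-J_\ell S^{\ell+1}u$. By \eqref{E:stop}, both $\tilde e_\ell$ and $V_\ell u_\ell$ have norm at most $CM^4r$. When \eqref{E:commute} holds, we also have $\norm{\tilde e_\ell}\le(1+4\sigma)\norm{e_\ell}+2\sigma\delta M^4r$, and so
\begin{equation}\label{E:etilde}
\norm{\tilde e_\ell}^2\le(1+C\sigma)\norm{e_\ell}^2+C\sigma\delta^2M^8r^2 .
\end{equation}
Let $g$ be a row of $G_{\ell+1}$, and put $Z:=g\cdot V_\ell b_\ell$ and $Z':=g\cdot V_\ell u_\ell$. Since $\phi(Z)=\phi'(Z)Z$, the corresponding coordinate of $\sqrt n\,e_{\ell+1}$ is
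\begin{equation}\label{E:coord}
\phi'(Z)\,g\cdot\tilde e_\ell+\nu,\qquad\nu:=\phi(Z+Z')-\phi'(Z)(Z+Z').
\end{equation}
The variable $\nu$ is even in $g$, and almost surely
\[0\le\nu\le2\kappa|Z'|\mathbf 1_{\mathcal W},\qquad\mathcal W:=\{Z(Z+Z')<0\}.\]

Let $\omega$ be the angle between $V_\ell b_\ell$ and $V_\ell(b_\ell+u_\ell)$. Then $\omega\le\pi\norm{V_\ell u_\ell}/\norm{V_\ell b_\ell}\le CM^4r$. The event $\mathcal W$ has conditional probability at most $\omega/\pi$, and it depends only on the direction of the projection of $g$ onto a plane. That direction is independent of the length of the projection and of the orthogonal part of $g$. Hence, for every $\mF_\ell$-measurable vector $p$,
\[\E[(g\cdot p)^2\mathbf 1_{\mathcal W}\mid\mF_\ell]\le\omega\norm p^2 .\]
Now square \eqref{E:coord} and write $\phi'=(1+\kappa\sgn)/\sqrt{1+\kappa^2}$. The constant part of $\phi'$ contributes nothing to the mean of the cross term, because $(g\cdot\tilde e_\ell)\nu$ is odd in $g$. The Cauchy--Schwarz inequality then gives
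\begin{equation}\label{E:drift}
\E[\norm{e_{\ell+1}}^2\mid\mF_\ell]\le\norm{\tilde e_\ell}^2+4\kappa^2\omega\big(\norm{\tilde e_\ell}\norm{V_\ell u_\ell}+\norm{V_\ell u_\ell}^2\big)\le\norm{\tilde e_\ell}^2+C\kappa^2M^{12}r^3 .
\end{equation}
Apply Lemma \ref{L:conc} to $\norm{e_\ell}^2$ with $B=CM^8r^2$. Together with \eqref{E:etilde}, \eqref{E:drift} and $e_0=0$, it shows that outside the exceptional events, for all $l\le\ell_*\wedge L$,
\[\norm{e_l}^2\le C\sigma\sum_{\ell<l}\norm{e_\ell}^2+M^Cr^2(\delta+\kappa^2rL).\]
Since $\sigma L=5\log M$, Gronwall's inequality yields $\norm{e_l}^2\le M^Cr^2(\delta+\kappa^2rL)$. The same argument applies to $e^0_l$, with $b$ in place of $u$, with $1$ in place of $r$, and with $\nu=0$. It gives $\norm{e^0_l}^2\le M^C\delta$.

Choose $C_2$, and then $C_1\ge2C_2+3$, so large that these bounds imply
\[\norm{e_l}\le M^{-3}r,\qquad\norm{e^0_l}\le M^{-3}\qquad\text{for }l\le\ell_*\wedge L.\]
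Together with \eqref{E:iso} and $\norm{S^lb}\ge1$, they show that \eqref{E:stop} holds at $\ell_*\wedge L$. Hence $\ell_*>L$. We have used Lemma \ref{L:conc} at most $2M^2$ times, so the exceptional events have total probability at most $M^3\exp(-n/(M^{C_1}L))$.

\medskip\noindent\emph{Step 4: Conclusion.}
We now have $\lambda:=\norm{b_L}=M^2(1+O(M^{-3}))$ and $b'=J_Lb+O(M^{-3})$. By \eqref{E:iso}, it follows that $\norm{U'-J_LU}=O(M^{-3})$. The vector estimated in \eqref{E:SL} lies in $E$, and $\norm{Au}\le Mr$. Therefore
\[\lambda^{-1}(b+u)_L-b'=\lambda^{-1}\big(J_LS^Lu+e_L\big)=U'Au+O(M^{-2}r).\]
This proves Proposition \ref{P:amp}.\hfill$\square$

\subsection{Proof of Lemma \ref{L:conc}}\label{S:conc}
Let $\bar X_\ell:=X_\ell-\E[X_\ell\mid\mF_{\ell-1}]$. The standard bound for centered sub-exponential variables gives $\E[e^{t\bar X_\ell}\mid\mF_{\ell-1}]\le e^{Ct^2B^2/n}$ for $|t|\le cn/B$. Thus $\exp(t\sum_{\ell\le l}\bar X_\ell-Clt^2B^2/n)$ is a non-negative supermartingale. The lemma follows from the maximal inequality with $t=\pm c\delta n/(LB)$.\hfill$\square$

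\section{Proof of Proposition \ref{P:instr}}\label{S:instr}
We need two descriptions of a Gaussian block, which are proved in \S\ref{S:two} and \S\ref{S:resid}. The first follows the distance between two points.

\begin{lemma}[Distances]\label{L:two}
Let $p,q$ be unit vectors, put $v:=\norm{p-q}^2$, and suppose that $\kappa^2L\sqrt v\le4$ and $0<\delta\le c$. For a Gaussian block of length $L$, outside an event of probability $Ce^{-c\delta^2n/L}$,
\[\norm{p_L}=1+O(\delta),\qquad\norm{p_L}-\norm{q_L}=O(\delta\sqrt v),\]
and both $\norm{p_L-q_L}^2$ and $\norm{\hat p_L-\hat q_L}^2$ equal $\psi^L(v)+O(\delta v)$.
\end{lemma}

In case (S) the error in Lemma \ref{L:two} can exceed the effect of the non-linearity. We therefore also separate the block into linear and non-linear parts. Set
\[J_\ell:=n^{-\ell/2}W_\ell\cdots W_1,\qquad\tilde p_\ell:=(1+\kappa^2)^{\ell/2}p_\ell,\qquad Y_\ell(p):=\tilde p_\ell-J_\ell p .\]

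\begin{lemma}[The non-linear part]\label{L:resid}
Let $p,q$ be unit vectors and suppose that $\tau:=\kappa^2L\le\delta\le c$. For a Gaussian block of length $L$, outside an event of probability $Ce^{-c\delta^2n/L}$,
\begin{gather*}
\ip{J_Lp}{J_Lq}=\ip pq+O(\delta),\qquad\ip{Y_L(p)}{J_Lq}=O(\delta\sqrt\tau),\\
\ip{Y_L(p)}{Y_L(q)}=\tau\big(\Gamma(p,q)+O(\delta)\big).
\end{gather*}
\end{lemma}

Put $\eta:=K^{-2}$ and $\delta:=K^{-5}$. Then $\delta^2n/L\ge K^4/\beta\ge K^3$. We will use the two lemmas for $O(K^4)$ pairs of vectors, so the exceptional events have total probability at most $e^{-K^2}$. We work outside these events.

By homogeneity we may assume that $\norm h=1$. Since $\norm z^2\le4K$,
\begin{equation}\label{E:h}
h=(1+O(K\rho^2))(b+\rho Uz+e),\qquad\norm e\le K^{-12}\rho .
\end{equation}
In particular $\norm{h-b}\le3\sqrt K\rho$, so Lemma \ref{L:two} applies to $h$ and $b$. Put $b':=\hat b_L$ and $h':=\hat h_L$. The lemma gives $\norm{h'-b'}\le4\sqrt K\rho$ and all of \eqref{E:instr1}.

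Call a unit vector $\xi\in\R^k$ a \emph{test direction} if it has one non-zero entry, or two non-zero entries of equal absolute value. There are at most $2K^2$ test directions, and each satisfies $|\ip z\xi|\le3$. We claim that there are vectors $w_{\xi,1},w_{\xi,2}$, depending only on the frame and the weights, such that
\begin{equation}\label{E:claim}
\norm{w_{\xi,i}}\le K^{14}/\rho,\qquad\ip{w_{\xi,i}}{h'}=\ip z\xi^i+O(1/K),\qquad i=1,2 .
\end{equation}

Assume the claim for the moment. It applies also to the vector $b$, which encodes $0$, and gives $\ip{w_{\xi,i}}{b'}=O(1/K)$. Since $\ip{h'}{b'}=1+O(K^{-3})$, the vector $u=[h_L]_{b'}$ satisfies
\[\ip{w_{\xi,i}}u=\frac{\ip{w_{\xi,i}}{h'}}{\ip{h'}{b'}}-\ip{w_{\xi,i}}{b'}=\ip z\xi^i+O(1/K).\]
By polarization, each coordinate of $\Phi$ is a linear combination of at most four functions $\ip z\xi^i$, with coefficients in $[-2,2]$. Let the corresponding row of $A$ be $\rho$ times the same combination of the $w_{\xi,i}$, projected onto $(b')^\perp$. Then $Ab'=0$, $\norm A\le 8\sqrt K K^{14}\le K^{15}$, and \eqref{E:instr2} holds. For weights at which these objects are undefined or the norm bound fails, take $A=0$ and any unit vector $b'$.

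It remains to prove \eqref{E:claim}. Let $E:=\R b+\range U$. Since $n\ge K^{19}$, we can fix a unit vector $\zeta\perp E$.

\medskip\noindent\emph{Case {\rm(R)}.}
Put $\omega:=1/L$, so that $\rho=\eta\omega$ and $\omega\le\delta$. Define the auxiliary points
\[a_\xi:=\frac{b+\omega U\xi}{\sqrt{1+\omega^2}},\qquad a_*:=\frac{b+\omega\zeta}{\sqrt{1+\omega^2}},\]
and let $a'_\xi,a'_*$ be their normalized images under the block. With $t_0:=1+\eta^2\norm z^2=1+O(K^{-3})$, equation \eqref{E:h} gives
\[\norm{h-a_\xi}^2=\omega^2\big(t_0-2\eta\ip z\xi+O(\delta)\big),\qquad\norm{h-a_*}^2=\omega^2\big(t_0+O(\delta)\big).\]
For $\kappa=1$ and small $v$ we have $H(v)=\frac2{3\pi}v^{3/2}(1+O(v))$, and so $\psi(v)^{-1/2}=v^{-1/2}+\frac1{3\pi}+O(\sqrt v)$. Iterating this $L$ times shows that, for $t\in[\frac12,2]$,
\[\psi^L(\omega^2t)=\omega^2\big(\Psi(t)+O(\omega)\big),\qquad\Psi(t):=\Big(t^{-1/2}+\frac1{3\pi}\Big)^{-2}.\]
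Here $\Psi'(t)=(1+\sqrt t/3\pi)^{-3}$, so $\Psi'(1)$ and $\Psi''(1)$ are both non-zero.

Put $w_\xi:=(a'_\xi-a'_*)/\omega^2$. Lemma \ref{L:two} gives $\norm{w_\xi}\le2/\omega$. Together with Taylor's formula, it also gives
\begin{align*}
\ip{w_\xi}{h'}=\frac{\norm{h'-a'_*}^2-\norm{h'-a'_\xi}^2}{2\omega^2}&=\tfrac12\Psi(t_0)-\tfrac12\Psi\big(t_0-2\eta\ip z\xi\big)+O(\delta)\\
&=\Psi'(t_0)\eta\ip z\xi-\Psi''(t_0)\eta^2\ip z\xi^2+O(\delta),
\end{align*}
where we used $\eta^3\le\delta$. Since $\delta/\eta^2=1/K$, the vectors
\[w_{\xi,1}:=\frac{w_\xi-w_{-\xi}}{2\Psi'(1)\eta},\qquad w_{\xi,2}:=-\frac{w_\xi+w_{-\xi}}{2\Psi''(1)\eta^2}\]
satisfy \eqref{E:claim}. Their norms are $O(K^2/\rho)$.

\medskip\noindent\emph{Case {\rm(S)}.}
Now $\rho=\eta$, and $\tau=L/d$ lies in $[\frac14K^{-14},K^{-14}]$. We apply Lemma \ref{L:resid} to all pairs, equal or distinct, among the following unit vectors: $h$, $\zeta$, the vectors $U\xi$, an orthonormal basis of $E$, and the direction of the component of $h$ orthogonal to $E$, if it is non-zero.

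Let $\Pi$ be the orthogonal projection onto $(J_LE)^\perp$. The image under $J_L$ of the basis of $E$ has Gram matrix $I+O(K\delta)$. Hence, for each $p$ in our list,
\[\norm{(I-\Pi)Y_L(p)}^2=O(K\delta^2\tau),\qquad\norm{Y_L(p)}=O(\sqrt\tau).\]
By \eqref{E:h}, we also have $\norm{\Pi J_Lh}=O(K^{-12})=O(\delta\sqrt\tau)$. Since $\tilde h_L=J_Lh+Y_L(h)$, it follows that
\begin{equation}\label{E:S-read}
\ip{J_Lp}{\tilde h_L}=\ip ph+O(\delta),\qquad\ip{\Pi Y_L(p)}{\tilde h_L}=\tau\big(\Gamma(p,h)+O(\delta)\big).
\end{equation}
Because $\norm{\tilde h_L}=1+O(\delta)$, the same formulas hold with $h'$ in place of $\tilde h_L$.

By \eqref{E:h}, $\ip{U\xi}h=\eta(\ip z\xi+O(K^{-3}))$ and $\ip\zeta h=O(K^{-12})$. By \eqref{E:Gamma},
\[\Gamma(p,h)=\tfrac2\pi+\tfrac1\pi\ip ph^2+O(\ip ph^4).\]
Substituting these into \eqref{E:S-read} shows that
\[w_{\xi,1}:=\frac{J_LU\xi}\eta,\qquad w_{\xi,2}:=\frac\pi{\tau\eta^2}\,\Pi\big(Y_L(U\xi)-Y_L(\zeta)\big)\]
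satisfy \eqref{E:claim}. Their norms are $O(K^{11})$. This proves Proposition \ref{P:instr}.\hfill$\square$

\subsection{Proof of Lemma \ref{L:two}}\label{S:two}
Write $\Delta_\ell:=\norm{p_\ell-q_\ell}^2$ and $\hat\Delta_\ell:=\norm{\hat p_\ell-\hat q_\ell}^2$. Let $\ell_*$ be the first $\ell$ with $\max(\norm{p_\ell},\norm{q_\ell})>2$ or $\Delta_\ell>2v$. Since $\phi$ is $\sqrt2$-Lipschitz, Lemma \ref{L:conc} applies to
\[\norm{p_\ell}^2,\qquad\norm{p_\ell}^2-\norm{q_\ell}^2=\ip{p_\ell-q_\ell}{p_\ell+q_\ell},\qquad\Delta_\ell,\]
with $B=C$, $B=C\sqrt v$ and $B=Cv$, respectively. We work outside the three exceptional events.

The first two processes are martingales. So the two estimates on norms hold at every $\ell\le\ell_*\wedge L$. The identity
\[\Delta_\ell=(\norm{p_\ell}-\norm{q_\ell})^2+\norm{p_\ell}\norm{q_\ell}\hat\Delta_\ell\]
then gives $\hat\Delta_\ell=\Delta_\ell+O(\delta v)$ for all $\ell\le L$ with $\ell<\ell_*$. For such $\ell$, by \eqref{E:H},
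\[\norm{p_\ell}\norm{q_\ell}H(\hat\Delta_\ell)=H(\psi^\ell(v))+O\Big(\kappa^2\sqrt v\,\big(|\Delta_\ell-\psi^\ell(v)|+\delta v\big)\Big).\]
The left side is the conditional mean of $\Delta_\ell-\Delta_{\ell+1}$. Hence, for $l\le\ell_*\wedge L$,
\[|\Delta_l-\psi^l(v)|\le C\delta v+C\kappa^2\sqrt v\sum_{\ell<l}\big(|\Delta_\ell-\psi^\ell(v)|+\delta v\big).\]
Since $\kappa^2L\sqrt v\le4$, Gronwall's inequality gives $\Delta_l=\psi^l(v)+O(\delta v)$. As $\psi^l(v)\le v$ and $\delta$ is small, the stopping condition is not met at $\ell_*\wedge L$. Thus $\ell_*>L$, and the lemma follows.\hfill$\square$

\subsection{Proof of Lemma \ref{L:resid}}\label{S:resid}
We have $Y_0=0$ and
\[\sqrt n\,Y_{\ell+1}(p)=W_{\ell+1}Y_\ell(p)+\kappa|W_{\ell+1}\tilde p_\ell| .\]
The first term is odd in $W_{\ell+1}$ and the second is even. Therefore $\ip{J_\ell p}{J_\ell q}$ and $\ip{Y_\ell(p)}{J_\ell q}$ are martingales, and
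\[\E[\ip{Y_{\ell+1}(p)}{Y_{\ell+1}(q)}\mid\mF_\ell]=\ip{Y_\ell(p)}{Y_\ell(q)}+\kappa^2\Gamma(\tilde p_\ell,\tilde q_\ell).\]
Stop when $\norm{J_\ell p}$ or $\norm{J_\ell q}$ exceeds $2$, or when $\norm{Y_\ell(p)}^2$ or $\norm{Y_\ell(q)}^2$ exceeds $10\tau$. Before that time $\tilde p_\ell$ and $\tilde q_\ell$ have norm at most $3$. Since $\kappa^2\le\tau$, Lemma \ref{L:conc} applies to the three inner products with $B=C$, $B=C\sqrt\tau$ and $B=C\tau$. We use it for all ordered pairs from $\{p,q\}$.

Outside the exceptional events, up to and including the stopping time, $\norm{J_\ell p}^2=1+O(\delta)$ and $\norm{Y_\ell(p)}^2\le9\tau+O(\delta\tau)$, and likewise for $q$. So the process is not stopped by time $L$, and the first two estimates of the lemma hold at every $\ell\le L$. It follows that the Gram matrix of $(\tilde p_\ell,\tilde q_\ell)$ is within $O(\delta)$ of that of $(p,q)$. By \eqref{E:Gamma}, $\Gamma(\tilde p_\ell,\tilde q_\ell)=\Gamma(p,q)+O(\delta)$. Summing over $\ell<L$ gives the third estimate.\hfill$\square$

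\section{Proof of Proposition \ref{P:kernel}}\label{S:kernel}
\noindent\emph{Step 1: The infinite width kernel.}
Put $\bar\alpha:=\alpha^2/(1+\alpha^2)$. Then $\norm{\iota(x^a)-\iota(x^b)}^2=2\bar\alpha(1-t_{ab})$, while $v_o:=\norm{\iota(x)-o}^2\le\alpha^2$ does not depend on $x$. Define
\[\Sigma(t):=\alpha^{-2}\Big(\psi^d(v_o)-\tfrac12\psi^d\big(2\bar\alpha(1-t)\big)\Big).\]
Up to an additive constant, this equals $\alpha^{-2}\varrho^d(1-\bar\alpha+\bar\alpha t)$. So $\Sigma(t)=\sum_{i\ge0}\sigma_it^i$ on $[-1,1]$, with $\sigma_i\ge0$ for $i\ge1$ and $\Sigma(1)\le1$.

We check that $\sigma_0\ge0$ as well. The kernel $\varrho^d(\ip pq)$ is positive semidefinite on the unit sphere of every dimension. Each such sphere therefore maps into a Hilbert space with squared distances $\psi^d(\norm{p-q}^2)$. By polarization about the image of $o$, the kernel $\Sigma(\ip\xi{\xi'})$ is positive semidefinite on unit vectors $\xi,\xi'$ of every dimension. Testing it on $m$ orthonormal vectors gives $\Sigma(1)+(m-1)\Sigma(0)\ge0$ for all $m$. Hence $\sigma_0\ge0$.

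\medskip\noindent\emph{Step 2: The tail of the series.}
Put $\sigma_*:=\sum_{i>j}\sigma_i$. Let $0\le\varepsilon\le c$ and $v:=2\bar\alpha\varepsilon$. By the chain rule,
\[\Sigma'(1-\varepsilon)=\frac1{1+\alpha^2}\prod_{\ell=0}^{d-1}\big(1-H'(\psi^\ell(v))\big).\]
By \eqref{E:scale}, $\kappa^2d\sqrt v\asymp\sqrt\varepsilon$. So \eqref{E:H} shows that $v/2\le\psi^\ell(v)\le v$ for $\ell\le d$, and then that $\sum_{\ell<d}H'(\psi^\ell(v))\asymp\sqrt\varepsilon$. We conclude that $\sum_ii\sigma_i=\Sigma'(1)\le1$ and
\begin{equation}\label{E:tail}
\sum_{i\ge1}i\sigma_i\big(1-(1-\varepsilon)^{i-1}\big)=\Sigma'(1)-\Sigma'(1-\varepsilon)\asymp\sqrt\varepsilon .
\end{equation}
The terms with $i\le j$ contribute at most $j\varepsilon$. The lower bound in \eqref{E:tail}, with $\varepsilon$ a small multiple of $j^{-2}$, therefore gives $\sum_{i>j}i\sigma_i\ge c/j$. The upper bound, with $\varepsilon=1/m$, gives $\sum_{i>m}i\sigma_i\le C/\sqrt m$. Taking $m$ to be a large multiple of $j^2$, we find
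\[\sigma_*\ \ge\ \frac1m\sum_{j<i\le m}i\sigma_i\ \ge\ cj^{-3}\ \ge\ cD^{-3/2}.\]

\medskip\noindent\emph{Step 3: Comparison with the finite network.}
We have
\[\widehat\Sigma_{ab}=\alpha^{-2}\ip{\iota(x^a)_d-o_d}{\iota(x^b)_d-o_d}.\]
All distances among $o,\iota(x^1),\dots,\iota(x^P)$ are at most $2\alpha$. By \eqref{E:scale}, Lemma \ref{L:two} applies to each pair with $L=d$. By polarization,
\[\widehat\Sigma_{ab}=\Sigma(t_{ab})+O(\delta)\qquad\text{for all }a,b,\]
outside an event of probability $CP^2e^{-c\delta^2/\beta}$. Since the inputs are separated, $|\Sigma(t_{ab})-(\Sigma_*)_{ab}|\le2^{-j}\sigma_*$ for all $a,b$. Therefore
\[\norm{\widehat\Sigma-\Sigma_*}\le CP\delta+P2^{-j}\sigma_* .\]
Take $\delta:=c\sigma_*/(c_0R)$, with $c$ so small that the first term is at most $\sigma_*/200$. The second is at most $2c_0\sigma_*/D$, by the definition of $R$. Moreover $1/\beta\ge(DR)^3$, so Step 2 gives $\delta^2/\beta\ge cR/c_0^2$. For small enough $c_0$ we obtain $\norm{\widehat\Sigma-\Sigma_*}\le\sigma_*/100$ outside an event of probability $CR^2e^{-2R}\le Ce^{-R}$. Together with \eqref{E:Sigma-bounds}, this proves Proposition \ref{P:kernel}.\hfill$\square$

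\end{document}
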